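\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\col}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}

\begin{document}
\title{The Computational Price of Missing Excitation\\ in Box-Jenkins Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The prediction error method (PEM) identifies a Box-Jenkins system from any experiment that distinguishes it from the other models in the structure, but its cost function is not convex. Weighted null-space fitting and related methods reach the same asymptotic accuracy in a few least-squares steps, provided that the reference excites every frequency. We determine what it costs to do without this proviso. We give a branching form of null-space fitting that is consistent and asymptotically efficient for every informative closed-loop experiment with a multisine or zero reference and a non-singular information matrix. Its cost is exponential only in the number $\Delta$ of missing spectral lines. Under the randomized exponential time hypothesis, a cost $2^{\Omega(\Delta)}$ is unavoidable, even with unity feedback. Under the same hypothesis, no polynomial-time estimator can replace PEM at finite sample size. There are single-input single-output systems for which the global minimizer of the PEM cost finds the plant to within one percent from $N$ samples, whereas reaching fifty percent takes any algorithm time $N^{\Omega(\log N/(\log\log N)^2)}$, however much data it is given.
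\end{abstract}

\section{Introduction}

The accuracy of an identification method is usually measured against that of the prediction error method (PEM), which attains the Cram\'er-Rao (CR) bound asymptotically when the noise is Gaussian~\cite{ljung}. This guarantee concerns the global minimizer of a non-convex function. A long line of research has asked whether the same accuracy can be had from computations that are certain to succeed.

One approach, going back to Durbin~\cite{durbin}, estimates a high-order model and then reduces it~\cite{wahlberg,bjsm}. With weighted null-space fitting (WNSF), Galrinho, Rojas and Hjalmarsson~\cite{wnsf} showed that three least-squares steps suffice for asymptotic efficiency with Box-Jenkins (BJ) models, in open or closed loop. Mu~\cite{mu} recently reached the same conclusion with a different sequence of steps.

These results do not cover everything that PEM does. Both \cite{wnsf} and \cite{mu} assume that the reference spectrum is bounded away from zero, so that ARX models of all orders are identifiable. PEM only needs the data to single out the true system within the model structure. A few sinusoids may be enough for this, and so may noise circulating through the controller~\cite{gevers,bazanella}. Such experiments matter in practice. They include routine closed-loop operation, and least costly experiment design aims to use as little excitation as possible~\cite{bombois}.

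It is therefore natural to ask whether a tractable method exists whenever PEM works. The complexity results that we know of do not decide this. The polynomial-time guarantees in~\cite{bakshi} use independent random inputs. The lower bounds in~\cite{tsiamis} are statistical, so they apply to PEM as well. The hardness results in~\cite{blondel,ahmadi} concern analysis and design for a given model. Hardness of minimizing the PEM cost on arbitrary data would not decide it either, since an estimator need only work on data generated by a system in the model set.

In this paper, we show that the answer is negative under a standard complexity hypothesis, and we locate the boundary. Let $\Delta$ be the number of spectral lines by which the reference falls short of the number of plant parameters. For this summary, let the plant and the noise model have equally many parameters.
\begin{itemize}
\item Every informative experiment can be handled by null-space fitting with a list of at most $4^\Delta$ candidates, with no loss of asymptotic efficiency (Theorem~\ref{thm:eff}).
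\item With a static controller and no pole-zero cancellations in the loop, a polynomial-time version needs only half as many lines as there are plant parameters (Theorem~\ref{thm:half}).
\item In general, time $2^{\Omega(\Delta)}$ is necessary (Theorem~\ref{thm:exact}). The problem is thus tractable for $\Delta$ logarithmic in the model order, and not beyond.
\item At finite sample size, there is a superpolynomial gap between the data needed by PEM and the time needed by any estimator (Theorem~\ref{thm:gap}). The gap occurs even under the assumptions of~\cite{wnsf}, with a weak white reference.
\end{itemize}
The source of the difficulty is that the data reveal the poles and zeros of the closed loop, but not directly which of them belong to the plant and which to the disturbance.

Several tools are borrowed. Theorem~\ref{thm:half} adapts the interpolation argument of Guruswami and Sudan~\cite{gs}, and is analogous to finding divisors in residue classes~\cite{chn}. The reductions are related to those for Reed-Solomon decoding~\cite{gv,ggg}. In particular, \cite{ggg} proves hardness of selecting a subset with prescribed moments. We need a weighted version in which the number of digits is far smaller than the number of unknowns, and this requires a different encoding. Our treatment of noisy rank decisions follows the idea of~\cite{ss}.

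Section~\ref{sec:prel} contains the assumptions and background. Section~\ref{sec:method} describes the method, and Section~\ref{sec:asym} gives its properties. Section~\ref{sec:limits} states the lower bounds. The theorems are proved in the appendices.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
\begin{itemize}
\item Filters are written as functions of the backward shift $x=q^{-1}$.
\item A polynomial is \emph{monic} if it equals $1$ at $x=0$, and \emph{stable} if it has no zeros in $|x|\le1$. It divides a vector of polynomials if it divides each entry.
\item $\|\cdot\|$ is the Euclidean norm. For a filter, it is the norm of the impulse response.
\item $\bar{\mathbb E}\,\xi_t=\lim_{N\to\infty}N^{-1}\sum_{t=1}^N\mathbb E\,\xi_t$.
\end{itemize}

\subsection{Definitions and Assumptions}

\begin{assumption}[Model and true system]\label{ass:sys}
The model is
\[
y_t=Gu_t+He_t,\qquad G=L/F,\quad H=C/D,
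\]
where $F,L,C,D$ are real polynomials of degrees at most $m_f,m_l,m_c,m_d$. Here, $F,C,D$ are monic and $L(0)=0$. The free coefficients form the vector $\theta$, and $\Theta$ is the open set on which $F$ and $C$ are stable. The data are generated by $\theta_0\in\Theta$, with $D_0$ stable, $(F_0,L_0)$ coprime and $(C_0,D_0)$ coprime.
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
The variables $e_t$, $t\ge1$, are independent and identically distributed, with zero mean, variance $\sigma^2>0$ and finite tenth moment. All signals vanish for $t\le0$.
\end{assumption}

\begin{assumption}[Experiment]\label{ass:exp}
The input is $u_t=r_t-Ky_t$. The controller $K=X/Y\neq0$ is known, $X$ and $Y$ are coprime, $Y$ is monic, and $P_0=F_0Y+L_0X$ is stable. The reference is a known real signal $r_t=\sum_{j=1}^s\alpha_jx_j^{-t}$, with distinct $x_j$ on the unit circle and $\alpha_jY(x_j)\ne0$. The case $s=0$ means $r=0$.
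\end{assumption}

A constant set-point contributes one line, and a sinusoid with frequency in $(0,\pi)$ contributes two. Let $p_G=m_f+m_l$, $p_H=m_c+m_d$ and $\nu=p_G+p_H+\deg X+\deg Y$.

\begin{definition}[Missing lines]
$\Delta_G=\max(p_G-s,0)$ and $\Delta_H=\max(p_H-s,0)$.
\end{definition}

\subsection{The Prediction Error Method}

PEM minimizes $J_N(\theta)=N^{-1}\sum_{t=1}^N\varepsilon_t^2(\theta)$, where $\varepsilon_t(\theta)=H^{-1}(y_t-Gu_t)$.

\begin{definition}[Informative experiment]
The experiment is \emph{informative} if $\theta_0$ is the only $\theta\in\Theta$ with $\bar{\mathbb E}[\varepsilon_t(\theta)-e_t]^2=0$.
\end{definition}

This says precisely that the limiting PEM cost has a unique global minimizer (cf.~\cite{bazanella}). It is a condition at the true system, and is weaker than asking the data to separate every pair of models. Let
\[
\psi_t(\theta)=-\partial\varepsilon_t(\theta)/\partial\theta,\qquad M=\bar{\mathbb E}\,\psi_t(\theta_0)\psi_t^\top(\theta_0).
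\]
If the experiment is informative and $M>0$, the PEM estimate over a compact subset of $\Theta$ with $\theta_0$ in its interior has asymptotic covariance $\sigma^2M^{-1}$. For Gaussian noise, this is the CR bound~\cite[Chap.~9]{ljung}.

\subsection{What the Data Determine}

Write $V=F_0C_0/(P_0D_0)$ in lowest terms as $B/A$. The polynomials $A$ and $B$ are monic, stable and of degree at most $\nu$. The closed loop is
\begin{equation}\label{eq:loop}
y_t=\frac{L_0Y}{P_0}r_t+YVe_t,\qquad u_t=\frac{F_0Y}{P_0}r_t-XVe_t .
\end{equation}
Hence, long data records determine $V$ and the values $g_j=G_0(x_j)$.

\begin{lemma}\label{lem:equiv}
A parameter $\theta\in\Theta$ satisfies $\bar{\mathbb E}[\varepsilon_t(\theta)-e_t]^2=0$ if and only if
\begin{equation}\label{eq:equiv}
H=V(Y+XG)\quad\text{and}\quad G(x_j)=g_j,\ \ j=1,\dots,s.
\end{equation}
A direction lies in the null space of $M$ if and only if the derivatives $\dot G,\dot H$ in that direction at $\theta_0$ satisfy $\dot H=VX\dot G$ and $\dot G(x_j)=0$ for all $j$.
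\end{lemma}
\begin{proof}
By \eqref{eq:loop},
\[
\varepsilon_t(\theta)-e_t=H^{-1}(G_0-G)\frac{F_0Y}{P_0}r_t+\big[H^{-1}V(Y+XG)-1\big]e_t,
\]
and the powers of the two terms add. The second has zero power exactly when $H=V(Y+XG)$. In that case $H^{-1}(x_j)\neq0$, so the first has zero power exactly when $G(x_j)=g_j$ for all $j$. Differentiating the display at $\theta_0$ gives the statement on $M$.
\end{proof}

For an ARMAX model, in which $D=F$, the first equation in \eqref{eq:equiv} becomes $AC=B(FY+LX)$, which is linear in $\theta$. In open loop, it becomes $H=V$. The difficulty studied here thus arises from the combination of feedback and an independently parametrized noise model. For example, with $K=1$ and all orders equal, one can exchange real zeros between $F$ and $C$, or between $F+L$ and $D$, without changing $V$. Only the values $g_j$ tell these assignments apart.

\section{Branching Null-Space Fitting}\label{sec:method}

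Like WNSF, the method has three steps. It estimates an unstructured description of the data, reduces this description to a consistent estimate of $\theta_0$, and refines that estimate.

In the first step, regress $y_t$ and $u_t$ on the signals $x_j^{-t}$, and let $\hat g_j$ be the ratio of the two $j$th coefficients. Choose polynomials with $\tilde YY+\tilde XX=1$. Filter the two residual sequences by $\tilde Y$ and $-\tilde X$, respectively, and add them. By \eqref{eq:loop}, the result estimates $Ve_t$. Compute its sample covariances $\hat\gamma_0,\dots,\hat\gamma_{2\nu}$.

We describe the second step for exact values $g_j$ and $\gamma_k$. By the Yule-Walker equations, $\Gamma(x)=\gamma_0/2+\sum_{k\ge1}\gamma_kx^k$ is a ratio of polynomials of degree at most $\nu$. It is therefore found from $\gamma_0,\dots,\gamma_{2\nu}$ by solving the linear Pad\'e equations. The zeros and poles of $\Gamma(x)+\Gamma(1/x)=\sigma^2V(x)V(1/x)$ in $|x|>1$ then give $B$ and $A$.

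Define a polynomial matrix and its adjugate by
\[
\Phi=\begin{bmatrix}BY&BX\\A&0\end{bmatrix},\qquad \Phi^a=\begin{bmatrix}0&-BX\\-A&BY\end{bmatrix}.
\]
Write $ABX=cx^k\Pi$ with $\Pi$ monic, and factor $\Pi=\pi_1\cdots\pi_n$ into monic complex factors of degree one. By \eqref{eq:equiv} and the coprimeness of $C_0$ and $D_0$, there is a monic polynomial $E_0$ such that $\theta_0$ solves
\begin{equation}\label{eq:null}
\Phi\col FL-E\col CD=0,\qquad L(x_j)-g_jF(x_j)=0,\ \ j=1,\dots,s,
\end{equation}
with $E=E_0$. For given $E$, these equations are linear in $\theta$, and they take the place of the null-space relation in~\cite{wnsf}. We will see that $E_0$ divides $\Pi$, which leaves up to $2^n$ candidates.

To prune them, we use the spectral lines both for the plant and for the noise model. Put $h_j=V(x_j)[Y(x_j)+X(x_j)g_j]$, which equals $H_0(x_j)$. Allowing complex parameters, define the affine spaces
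\begin{align*}
\mathcal G(E)&=\{(F,L):\ L(x_j)=g_jF(x_j)\ \forall j,\ \ E\text{ divides }\Phi\,[F\ \ L]^\top\},\\
\mathcal H(E')&=\{(C,D):\ C(x_j)=h_jD(x_j)\ \forall j,\ \ E'\text{ divides }\Phi^a\,[C\ \ D]^\top\}.
\end{align*}
Start with a list containing the single pair $(1,1)$. For $\pi=\pi_1,\dots,\pi_n$ in turn, replace each pair $(E,E')$ in the list as follows.
\begin{enumerate}
\item[a)] If $\mathcal G(E\pi)=\mathcal G(E)$, replace it by $(E\pi,E')$.
\item[b)] Otherwise, if $\mathcal H(E'\pi)=\mathcal H(E')$, replace it by $(E,E'\pi)$.
\item[c)] Otherwise, replace it by both of these pairs, omitting any pair for which one of the two spaces is empty.
\end{enumerate}
For each $E$ in the final list, solve \eqref{eq:null} for real $\theta$ by least squares. Return a solution that is unique, has zero residual and lies in $\Theta$.

This step is a finite program with three kinds of \emph{operations}: arithmetic, sign tests, and computing the roots of a polynomial. Ranks are found by Gaussian elimination, and stability is checked by the Schur-Cohn test. Multiple roots are separated beforehand with Euclid's algorithm, so only simple roots are computed. With estimated data, we run the same program, except that a tested number is declared zero if its modulus is at most $N^{-1/4}$. Let $\tilde\theta_N$ be the output, or zero if there is none.

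The third step is one Gauss-Newton iteration, which is again a linear least-squares problem:
\begin{equation}\label{eq:gn}
\hat\theta_N=\tilde\theta_N+\Big[\sum_{t=1}^N\psi_t(\tilde\theta_N)\psi_t^\top(\tilde\theta_N)\Big]^{-1}\sum_{t=1}^N\psi_t(\tilde\theta_N)\varepsilon_t(\tilde\theta_N).
\end{equation}

\section{Asymptotic Properties}\label{sec:asym}

The first and third steps take $N\cdot\mathrm{poly}(\nu+s)$ operations. The next result gives the accuracy of the method and the cost of the second step.

\begin{theorem}\label{thm:eff}
Let Assumptions~\ref{ass:sys}--\ref{ass:exp} hold, and let the experiment be informative. Then $\tilde\theta_N-\theta_0=O_p(N^{-1/2})$. If also $M>0$, then
\[
\sqrt N(\hat\theta_N-\theta_0)\to\mathcal N(0,\sigma^2M^{-1})\quad\text{in distribution}.
\]
With probability tending to one, the number of operations in the second step is at most
\[
\binom{\Delta_G+\Delta_H}{\Delta_G}\,\mathrm{poly}(\nu+s).
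\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:eff}.\end{proof}

No genericity is assumed: repeated roots and cancellations among plant, noise model and controller are allowed. If $s\ge\min(p_G,p_H)$, the list never contains more than one pair. When there are few cancellations, the search can be avoided with still fewer lines, by fitting a null space of higher degree in $(F,L)$.

\begin{theorem}\label{thm:half}
In the setting of Theorem~\ref{thm:eff}, suppose that
\begin{equation}\label{eq:johnson}
(\deg E_0)^2>(\Delta_G-1)\deg\Pi .
\end{equation}
Then the second step can be replaced by one that takes $\mathrm{poly}(\nu+s)$ operations, with the same statistical conclusions. In particular, this holds if $K$ is constant, $m_f=m_l$, $m_c=m_d$, $\deg A=\deg B=m_f+m_c$, and
\begin{equation}\label{eq:harm}
s+1>\frac{p_Gp_H}{p_G+p_H}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:half}.\end{proof}

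When all four orders are equal, \eqref{eq:harm} reads $s\ge p_G/2$.

\section{Computational Limits}\label{sec:limits}

In this section, time is counted in bit operations. Algorithms may be randomized, and must succeed with probability at least $2/3$. We use the randomized exponential time hypothesis (rETH), which states that for some $\epsilon>0$ no such algorithm decides 3-SAT with $n$ variables in time $O(2^{\epsilon n})$~\cite{ipz,cikp}.

\subsection{The Cost of a Missing Line}

We first give the algorithm the exact limits $V$ and $g_j$. In the instances below, the plant has a finite impulse response and the $x_j$ are the $s$th roots of unity. The values $g_j$ are supplied through the remainder of $L_0$ modulo $1-x^s$, and all inputs are rational numbers of total length $\mathrm{poly}(s)$.

\begin{theorem}\label{thm:exact}
Assume rETH. There is $c>0$ such that the following holds for any efficiently computable $s(\Delta)$ with $\Delta+2\le s(\Delta)\le2^{o(\Delta)}$. No algorithm computes $\theta_0$ from $V$ and the $g_j$ in time $O(2^{c\Delta})$ for all informative experiments of this form with $K=1$, $M>0$, $s=s(\Delta)$ and $\Delta_G=\Delta_H=\Delta$.
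\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

On the instances used in the proof, $\Pi$ has rational roots, so the search in Section~\ref{sec:method} is linear algebra over the rationals and takes $4^\Delta\mathrm{poly}(s)$ bit operations. Theorem~\ref{thm:eff} is therefore optimal up to the constant in the exponent. Its cost is polynomial when $\Delta=O(\log\nu)$, and Theorem~\ref{thm:exact} excludes polynomial time as soon as $\Delta/\log\nu$ is allowed to tend to infinity.

\subsection{Comparison with PEM at Finite Sample Size}

Theorem~\ref{thm:exact} leaves open that the hard instances need so many samples that an exhaustive search is cheap compared with reading the data. Our main result excludes this.

For $\varrho<1$, let $\Theta_\varrho$ be the compact set of parameters for which, in the disk $|x|<1/\varrho$, the polynomials $F,C,D$ have no zeros and $|G|,|H|,|1/H|\le2$. An \emph{estimator} is given the orders, $\varrho$ and the controller. It may read the sequence $(r_t,u_t,y_t)$, $t=1,2,\dots$, as far and as precisely as it wishes, at unit cost per bit. It returns a stable rational $\hat G$ of any order.

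\begin{theorem}\label{thm:gap}
There is a constant $c_1$ and, for each large even $v$, a family $\mathcal S_v$ of systems and controllers with the following properties. All four orders equal $m=O(v^{3/2})$, the coefficients are rational with $\mathrm{poly}(v)$ bits, and $\theta_0\in\Theta_\varrho$ for $\varrho=1-v^{-9}/2$. Let the noise be standard Gaussian. Let the reference be either zero, or a sequence of independent random signs times $2^{-v}$, independent of the noise.
\begin{enumerate}
\item[i)] For every member of $\mathcal S_v$, the experiment with $r=0$ satisfies Assumptions~\ref{ass:sys}--\ref{ass:exp}, is informative, and has $M>0$.
\item[ii)] For every member and every $N\ge N_v:=2^{c_1\sqrt v\log v}$, with probability at least $0.99$, all global minimizers of $J_N$ over $\Theta_\varrho$ satisfy
\[
\|G-G_0\|\le0.01\,\|G_0\|.
\]
\item[iii)] Under rETH, there is $c>0$ such that no estimator running in time $O(2^{cv})$ achieves
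\[
\|\hat G-G_0\|\le0.5\,\|G_0\|
\]
with probability at least $2/3$ for every member of $\mathcal S_v$ and every large $v$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:gap}.\end{proof}

Since $2^{cv}=N_v^{\Omega(\log N_v/(\log\log N_v)^2)}$, an estimator whose running time is polynomial in the sample size and the order cannot match PEM, even if it receives $N_v^k$ samples for any fixed $k$. With the random reference, the assumptions of~\cite{wnsf} on system, noise and input hold. Thus, the asymptotic equivalence of a tractable method with PEM cannot in general set in at a sample size polynomially related to the one PEM needs.

The hard systems have a simple interpretation. The plant and the disturbance both have many resonances, and the controller has a dead time and a notch at every resonance. The spectrum of the data shows all the resonances. The dead time makes their division between plant and disturbance unique, but hard to find.

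\section{Conclusion}

For closed-loop BJ models, the excitation that makes identification possible is not the excitation that makes it tractable. Null-space fitting can be extended to every informative multisine experiment at a cost exponential in the number of missing lines. Under rETH, no method avoids this cost, and no polynomial-time method has the finite-sample accuracy of PEM.

The lower bounds concern worst-case systems of growing order, and $N_v$ is subexponential rather than polynomial in that order. The upper bounds are asymptotic in $N$, and we have not studied how the threshold should be tuned in practice. It remains open whether \eqref{eq:harm} can be improved, and whether Theorem~\ref{thm:gap} holds with a static controller.

\appendices

\section{Auxiliary Results}

\begin{prop}\label{prop:stab}
Consider a finite program built from the operations of Section~\ref{sec:method}. Suppose that on input $\eta_0$, however computed roots are ordered, it outputs $\theta_0$, never divides by zero, and computes roots only of polynomials with non-zero leading coefficient and simple roots. Run it on $\eta_0+O_p(N^{-1/2})$ with threshold $N^{-1/4}$. Then, with probability tending to one, it follows one of the exact runs, and its output is $\theta_0+O_p(N^{-1/2})$.
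\end{prop}
\begin{proof}
There are finitely many exact runs. Along each, with the outcomes of the tests held fixed, every computed number is a smooth function of the input near $\eta_0$. For roots, this is the implicit function theorem. As long as the perturbed run follows an exact one, a tested number therefore equals its exact value plus $O_p(N^{-1/2})$. With probability tending to one, it is below the threshold if the exact value is zero, and otherwise it is above the threshold and has the correct sign. Induction over the operations completes the proof.
\end{proof}

A \emph{binary system} of size $v$ is a set $Uz=b$ of at most $v$ equations in $z\in\{0,1\}^v$, with the following properties. The entries of $U$ and $b$ are non-negative integers. The row sums of $U$ and the entries of $b$ are at most $6$. The columns of $U$ are distinct. The unknowns come in pairs tied by equations $z_i+z_{i'}=1$, so that every solution has $v/2$ ones.

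\begin{prop}\label{prop:eth}
Under rETH, there is $c_0>0$ such that no algorithm solves, in time $O(2^{c_0v})$, all binary systems that have exactly one solution.
\end{prop}
\begin{proof}
We use two published results. First, if 3-SAT for formulas with at most one satisfying assignment can be decided in randomized time $O(2^{\epsilon n})$ for every $\epsilon>0$, then so can general 3-SAT~\cite{cikp}. Second, for every $\epsilon>0$, a 3-CNF formula can be written, in time $2^{\epsilon n}\mathrm{poly}(n)$, as a disjunction of at most $2^{\epsilon n}$ such formulas in the same variables, each with $O_\epsilon(n)$ clauses~\cite{ipz}.

Take a formula with at most one satisfying assignment. Each sparse formula in its decomposition has the same property. Replace each non-tautological clause by the equation
\[
(\text{sum of its literals})+z'+2z''=4
\]
with two new unknowns. This equation has exactly one solution $(z',z'')$ if the clause is true, and none otherwise. Give every unknown a complement, and use the complements for negated literals. If the sparse formula is satisfiable, then every variable occurs in it, by uniqueness. We then obtain a uniquely solvable binary system with $v=O_\epsilon(n)$.

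Run the supposed algorithm on each system with a time limit, and check its answers. If such algorithms existed for all $c_0>0$, the first result would contradict rETH.
\end{proof}

\section{Proof of Theorem~\ref{thm:eff}}\label{app:eff}

We first analyze the second step with exact data.

\emph{Divisibility.} Multiplying \eqref{eq:null} by $\Phi^a$ gives $E_0\Phi^a[C_0\ D_0]^\top=-ABX[F_0\ L_0]^\top$. Since $F_0$ and $L_0$ are coprime and $E_0$ is monic, $E_0$ divides $\Pi$. With $E_0'=\Pi/E_0$, we have
\begin{equation}\label{eq:two}
\Phi\col{F_0}{L_0}=E_0\col{C_0}{D_0},\qquad \Phi^a\col{C_0}{D_0}=-cx^kE_0'\col{F_0}{L_0}.
\end{equation}
By coprimeness, $(F_0,L_0)\in\mathcal G(E)$ if and only if $E\mid E_0$, and $(C_0,D_0)\in\mathcal H(E')$ if and only if $E'\mid E_0'$.

\emph{The true divisor stays in the list.} Call $(E,E')$ good if $E\mid E_0$ and $E'\mid E_0'$. The initial pair is good. If a good pair is treated by rule a), then $(F_0,L_0)\in\mathcal G(E\pi)$, so its successor is good. The same argument applies to rule b). Under rule c), the relation $EE'\pi\mid E_0E_0'$ shows that $\pi$ divides $E_0/E$ or $E_0'/E'$. One of the two successors is therefore good, and it is kept because its spaces contain the true parameters. In the final list $EE'=\Pi$, so the good pair is $(E_0,E_0')$.

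\emph{The output is $\theta_0$.} For any $E$, a solution of \eqref{eq:null} in $\Theta$ satisfies \eqref{eq:equiv}, and so equals $\theta_0$. For $E=E_0$, the real solutions form an affine space through $\theta_0$. Since $\Theta$ is open, this space is a single point, which is accepted.

\emph{Length of the list.} Consider the map $(\dot F,\dot L)\mapsto F_0\dot L-L_0\dot F$ on perturbations of the plant parameters. A real element of its kernel gives a line of parameters along which $G=G_0$. By informativity, the map is injective, and since its matrix is real, it is also injective over $\mathbb C$. It is thus a bijection onto the $p_G$-dimensional space of polynomials of degree at most $p_G$ that vanish at $0$. The directions of $\mathcal G(1)$ correspond to those polynomials that also vanish at $x_1,\dots,x_s$. Hence $\dim\mathcal G(1)=\Delta_G$, and likewise $\dim\mathcal H(1)=\Delta_H$.

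A pair whose spaces have dimensions $(a,b)$ has at most $\binom{a+b}a$ descendants at any later stage. This follows by induction on the number of stages. Rules a) and b) give one successor with the same dimensions. Rule c) gives at most one successor with smaller $a$, and none if $a=0$. It also gives at most one with smaller $b$, and none if $b=0$. Pascal's identity completes the induction. Each pair requires $\mathrm{poly}(\nu+s)$ operations and there are $n\le3\nu$ stages, which proves the bound on the cost.

\emph{Estimated data.} By \eqref{eq:loop}, $y_t$ and $u_t$ are sums of sinusoids, stationary ARMA processes and exponentially decaying transients. The regression coefficients of the first step therefore have errors $O_p(N^{-1/2})$, and the limits of those of $u_t$ are non-zero. The $\hat\gamma_k$ differ by $O_p(N^{-1/2})$ from the sample covariances of $Ve_t$, whose mean-square errors are $O(1/N)$. So the input to the second step has error $O_p(N^{-1/2})$, and Proposition~\ref{prop:stab} gives the claims about that step.

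\emph{The third step.} The argument is the usual one for one-step estimators. Let $S_N(\theta)=N^{-1}\sum_t\psi_t(\theta)\varepsilon_t(\theta)$. On a small ball around $\theta_0$, the filters that generate $\varepsilon_t$ and its first three derivatives are uniformly exponentially stable. Hence, the second derivatives of $S_N$ and the first derivatives of $N^{-1}\sum_t\psi_t\psi_t^\top$ are uniformly $O_p(1)$ there.

Since $\varepsilon_t(\theta_0)=e_t$, and $\psi_t$ depends only on past data, the Jacobian of $S_N$ at $\theta_0$ tends to $-M$ in probability. Therefore $S_N(\tilde\theta_N)=S_N(\theta_0)-M(\tilde\theta_N-\theta_0)+o_p(N^{-1/2})$. Substituting in \eqref{eq:gn} gives
\[
\sqrt N(\hat\theta_N-\theta_0)=M^{-1}N^{-1/2}\sum_{t=1}^N\psi_t(\theta_0)e_t+o_p(1),
\]
and the martingale central limit theorem applies. \hfill$\square$

\section{Proof of Theorem~\ref{thm:half}}\label{app:half}

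If $\Delta_G\le1$, Theorem~\ref{thm:eff} already gives a polynomial bound. Otherwise, put $\delta=p_G-s-1\ge1$, $n=\deg\Pi$ and $d=\deg E_0$. The algorithm tries all $d\le n$ with $d^2>n\delta$, so we may regard $d$ as known. Set
\[
\mu=n\delta,\qquad h=\lfloor\mu d/\delta\rfloor,\qquad \omega=h(s+1)+\mu d .
\]
We seek a non-zero form in two indeterminates $F,L$,
\[
Q(x;F,L)=\sum_{i=0}^hQ_i(x)F^iL^{h-i},\qquad \deg Q_i<\omega-im_f-(h-i)m_l .
\]
It has at least $(h+1)\omega-p_Gh(h+1)/2$ free coefficients, and $Q(x;F_0,L_0)$ has degree less than $\omega$.

\emph{Local conditions.} Let $\ell$ be a linear form in $(F,L)$ whose polynomial coefficients do not both vanish at a point $\xi$. For a suitable $\ell'\in\{F,L\}$, we can write $Q=\sum_iq_i(x)\ell^i(\ell')^{h-i}$, with rational $q_i$ that are regular at $\xi$. The condition $(\xi,\ell,k,t)$ requires $q_i$ to vanish at $\xi$ to order $k(t-i)$ for all $i<t$. It consists of at most $kt(t+1)/2$ homogeneous linear equations. If it holds, and $\ell(F_0,L_0)$ vanishes at $\xi$ to order at least $k'$ for some $k'\le k$, then $Q(x;F_0,L_0)$ vanishes there to order at least $k't$.

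Impose $(0,L,1,h)$, and $(x_j,L-g_jF,1,h)$ for each $j$. At each root $\xi$ of $\Pi$, of multiplicity $k$, impose $(\xi,\ell,k,\mu)$, where $\ell$ is a row of $\Phi$ that does not vanish at $\xi$. Such a row exists because $(A,B)$ and $(X,Y)$ are coprime pairs. The number of coefficients exceeds the number of equations by at least
\[
(h+1)\Big(\mu d-\frac{\delta h}2\Big)-\frac{n\mu(\mu+1)}2
>\frac{\mu^2d^2}{2\delta}-\frac{n\mu(\mu+1)}2
=\frac{\mu}{2\delta}\big[\mu(d^2-n\delta)-n\delta\big]\ge0 .
\]
So Gaussian elimination produces a non-zero $Q$.

\emph{The plant is a root.} By \eqref{eq:two}, $E_0$ divides both entries of $\Phi[F_0\ L_0]^\top$. In particular, it divides the stable polynomial $AF_0$, so it does not vanish at $0$ or at any $x_j$. Thus $Q(x;F_0,L_0)$ is divisible by $E_0^\mu\,x^h\prod_j(x-x_j)^h$, which has degree $\omega$. It follows that $Q(x;1,G_0)=0$.

\emph{Finding it.} Take the square-free part of $Q(x;1,G)$ as a polynomial in $G$. Choose an integer $x_*$ at which neither its leading coefficient nor its discriminant vanishes. At $x_*$, there are at most $h$ roots, all simple. Expand each as a Taylor series around $x_*$ to order $p_G$, and solve the Pad\'e equations for $L/F$. One of the resulting candidates is $G_0$. For each candidate, compute $H=V(Y+XG)$ in lowest terms. Then check that $(G,H)$ is given by a parameter in $\Theta$ that satisfies \eqref{eq:equiv}. Only $\theta_0$ passes. All of this takes polynomially many operations, and the statistical part of Appendix~\ref{app:eff} applies unchanged.

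In the special case, $B=F_0C_0$ and $A=P_0D_0$, so $E_0=F_0P_0$. Then $d=p_G$ and $n=p_G+p_H$, and for $s<p_G$ the inequality \eqref{eq:johnson} rearranges to \eqref{eq:harm}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Take a binary system with unique solution $z$. Put $\Delta=v/2-1$ and $s=s(\Delta)\ge v/2+1$. With $p_k$ the $k$th prime, let $n_i=\prod_kp_k^{U_{ki}}$ and $n_*=\prod_kp_k^{b_k}$. The $n_i$ are distinct and at least $2$. By unique factorization, the support of $z$ is the only set of indices over which the product of the $n_i$ equals $n_*$. Define
\[
\pi_i=1-(1-1/n_i)x,\qquad A=\prod_{i=1}^v\pi_i,\qquad Z=1+x+\dots+x^{s-1},\qquad \epsilon=\frac{A(1)}{4s}.
\]
Choose $K=1$ and the orders $m_f=0$, $m_l=s-1+v/2$, $m_c=s-1$, $m_d=v/2$, so that $\Delta_G=\Delta_H=\Delta$. The data given to the algorithm are
\begin{equation}\label{eq:data}
V=1/A,\qquad 1+L_0\equiv(1-\epsilon)A+\epsilon Z/n_*\pmod{1-x^s}.
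\end{equation}
They can be computed in time $\mathrm{poly}(s)$ without knowing $z$.

\emph{A system with these data.} Let
\[
E_0=\prod_{z_i=1}\pi_i,\qquad D_0=A/E_0,\qquad C_0=(1-\epsilon)D_0+\epsilon Z,\qquad L_0=E_0C_0-1 .
\]
On $|x|\le1$, we have $|D_0|\ge A(1)$, $\epsilon|Z|\le A(1)/4$ and $\epsilon\le1/4$. Hence $C_0$ and $P_0=E_0C_0$ are stable. The roots of $Z$ lie on the unit circle, so $Z$ is coprime to $A$, and $C_0$ is coprime to $D_0$. Finally, $V=C_0/(P_0D_0)=1/A$, and $1+L_0=(1-\epsilon)A+\epsilon ZE_0$ with $E_0(1)=1/n_*$. This gives \eqref{eq:data}.

\emph{Informativity.} Let $\theta$ satisfy \eqref{eq:equiv}. The polynomial $1+L-(1-\epsilon)A$ has degree at most $m_l$, because $v\le m_l$. By \eqref{eq:data}, it equals $\epsilon ZE$ for a monic $E$ with $\deg E\le v/2$ and $E(1)=1/n_*$. Then
\[
H=(1+L)/A=1-\epsilon+\epsilon ZE/A .
\]
As $H$ has at most $v/2$ finite poles, $E$ must be a product of $v/2$ of the $\pi_i$. The value $E(1)$ then forces $E=E_0$. Hence $L=L_0$ and $H=H_0$. Since $H_0$ has exactly $m_d$ finite poles, $\theta=\theta_0$.

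\emph{The information matrix.} By Lemma~\ref{lem:equiv}, a null direction of $M$ satisfies $\dot L=A\dot H$, and $\dot L$ vanishes at $0$ and at all $x_j$. The finite poles of $\dot H$ are roots of $D_0$, so $E_0$ divides $\dot L$. Thus $\dot L$ has at least $1+s+v/2>m_l$ roots, and $\dot L=\dot H=0$. Because $C_0$ and $D_0$ are coprime and $\deg D_0=m_d$, the direction is zero.

From $\theta_0$, we read off $z$: we have $z_i=0$ exactly when $\pi_i$ divides $D_0$. Since $\mathrm{poly}(s)=2^{o(v)}$, the theorem follows from Proposition~\ref{prop:eth}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

Throughout this appendix, $v$ is large, and
\[
\tau=\lceil\sqrt v\,\rceil,\qquad R=v^3,\qquad \rho=1-R^{-3},\qquad \varrho=(1+\rho)/2 .
\]
We write $a\lesssim b$ if $a\le v^{c\tau}b$ for an absolute constant $c$. We first encode a binary system in $\tau$ moment equations with short coefficients. We then turn these equations into a closed loop and prove the three claims.

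\subsection{Encoding in Moments}

For an integer $a$, let $\mathbf a=[1\ \ a\ \cdots\ a^{\tau-1}]^\top$.

\begin{lemma}\label{lem:mom}
Given a binary system and an index $i_*$, one can compute in polynomial time disjoint sets $I_1,\dots,I_v\subset\{1,\dots,R\}$ of size $2\tau+1$, non-zero integers $w_a$ with $|w_a|\lesssim1$ for $a\in\mathcal I:=\bigcup_iI_i$, and a vector $\zeta\in\mathbb Z^\tau$, with the following properties. A set $I\subset\mathcal I$ satisfies
\begin{equation}\label{eq:mom}
\sum_{a\in I}w_a\mathbf a=\zeta
\end{equation}
if and only if $I=\bigcup_{z_i=1}I_i$ for a solution $z$. Moreover,
\begin{equation}\label{eq:boost}
\max_{a\in I_{i_*}}|w_a|\ge100R^3\sum_{a\in\mathcal I\setminus I_{i_*}}|w_a| .
\end{equation}
\end{lemma}

\begin{proof}
Split the equations into $\tau$ groups of at most $\tau$, and combine each group as digits in base $7$. No carries occur. The system thus becomes $\sum_iz_i\beta_i=\beta$, with vectors in $\mathbb Z^\tau$ whose entries are below $7^\tau$.

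\emph{Nodes.} Let $p_l,p_l'$, $1\le l\le\tau$, be the first $2\tau$ primes larger than $\tau$. They are $O(\tau\log\tau)$, so their product $\Omega$ satisfies $\Omega\lesssim1$. Assign to the indices $i$ distinct pairs $(l,j)$ with $1\le l\le\tau$ and $0\le j<\tau$. The set $I_i$ consists of a center $a_i\equiv j\pmod{p_lp_l'}$, a right arm $a_i+kp_l$ and a left arm $a_i-kp_l'$, where $1\le k\le\tau$. Each set can be placed in its own interval of length $O(v\log^2v)$, so all of them fit in $\{1,\dots,R\}$.

\emph{Weights.} By the Chinese remainder theorem, choose $w_a^0\in[0,\Omega)$ for $a\in I_i$ with the following residues.
\begin{center}
\begin{tabular}{l|ccc}
 & left arm & center & right arm\\\hline
modulo $p_l$ & $0$ & $-\tau$ & $1$\\
modulo $p_l'$ & $1$ & $-\tau$ & $0$\\
modulo the other primes & $0$ & $0$ & $0$
\end{tabular}
\end{center}
The center and the right arm are congruent modulo $p_l$, and the center and the left arm are congruent modulo $p'_l$. Therefore $\sum_{a\in I_i}w_a^0\mathbf a=\Omega\beta_i'$ for an integer vector $\beta_i'$.

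On $\tau$ integers in arithmetic progression with step $p$, each Lagrange polynomial is an integer polynomial divided by $p^{\tau-1}(k-1)!(\tau-k)!$ for some $k$. Hence, for any $\beta''\in\mathbb Z^\tau$, the vector $p^{\tau-1}\tau!\,\beta''$ is an integer combination of the vectors $\mathbf a$ of the progression, with coefficients $\lesssim\|\beta''\|$. Apply this to both arms, and use a B\'ezout identity for $p_l^{\tau-1}$ and $(p_l')^{\tau-1}$. We obtain integers $|w_a^1|\lesssim1$ with $\sum_{a\in I_i}w_a^1\mathbf a=\tau!\,(\beta_i-\beta_i')$. Set $w_a=\tau!\,w_a^0+\Omega w_a^1$ and $\zeta=\tau!\,\Omega\beta$. Then
\begin{equation}\label{eq:group}
\sum_{a\in I_i}w_a\mathbf a=\tau!\,\Omega\beta_i .
\end{equation}
No weight is zero, because each is non-zero modulo one of the primes.

For $i=i_*$, add $\Lambda\Omega(-1)^k\binom\tau k$ to the weight at $a_i+kp_l$, for $0\le k\le\tau$. This changes no residue. It also preserves \eqref{eq:group}, since a difference of order $\tau$ annihilates polynomials of lower degree. An integer $\Lambda\lesssim1$ suffices for \eqref{eq:boost}.

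\emph{Equivalence.} Suppose that \eqref{eq:mom} holds, and reduce it modulo $p_l$. Only the centers and right arms of the sets with first label $l$ contribute, and those of the set labeled $(l,j)$ are congruent to $j$. The Vandermonde matrix of $0,\dots,\tau-1$ is invertible modulo $p_l$, and so is $\tau!$. Therefore, for each such set separately,
\[
|I\cap\text{right arm}|-\tau\,|I\cap\text{center}|\equiv0\pmod{p_l}.
\]
The left side has modulus at most $\tau<p_l$, so it is zero. The same holds for the left arm. Hence $I$ contains all of $I_i$ or none of it. For such sets $I$, \eqref{eq:group} shows that \eqref{eq:mom} is equivalent to $\sum_iz_i\beta_i=\beta$.
\end{proof}

\subsection{The Systems}

Apply Lemma~\ref{lem:mom} to a uniquely solvable binary system and any $i_*$. Let $I_0$ be the solution of \eqref{eq:mom}, and write $\bar I=\mathcal I\setminus I$. For $a\in\mathcal I$, define $\omega_a\in[\pi/3,\pi/2)$ by $2\cos\omega_a=a/R$, and let
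\[
\phi_a(x)=\frac{\rho x}{1-(a/R)\rho x+\rho^2x^2}=\sum_{k\ge1}\rho^k\,\frac{\sin k\omega_a}{\sin\omega_a}\,x^k .
\]
With $\kappa=(8R^3\sum_{a\in\mathcal I}|w_a|)^{-1}$, put
\[
T_I=\kappa\sum_{a\in I}w_a\phi_a=T_I^-+x^\tau T_I^+,
\]
where $T_I^-$ contains the terms of degree at most $\tau$, and $T_I^+(0)=0$.

By the three-term recursion for its coefficients, the $k$th coefficient of $\phi_a$ is $\rho^kR^{1-k}$ times a polynomial in $a$ with leading term $a^{k-1}$. This has two consequences. First, $T_{I_0}^-$ can be computed from $\zeta$. Second, if $I\ne I_0$, then some entry of \eqref{eq:mom} fails by a non-zero integer, and the first such entry gives
\begin{equation}\label{eq:sep}
\|T_I^--T_{I_0}^-\|\ge\kappa\rho^\tau R^{1-\tau}\gtrsim1 .
\end{equation}

The family $\mathcal S_v$ consists of all the systems and controllers
\begin{equation}\label{eq:family}
H_0=1+T_{I_0},\qquad G_0=-T^+_{\bar I_0},\qquad K=x^\tau/W,
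\end{equation}
obtained in this way, where
\begin{equation}\label{eq:W}
W:=H_0-x^\tau G_0=1+T_{I_0}^-+x^\tau T^+_{\mathcal I}.
\end{equation}
The last expression shows that $W$, and hence $K$, can be computed in polynomial time without knowing $I_0$.

Both $I_0$ and $\bar I_0$ have $v(2\tau+1)/2$ elements. So $G_0$ and $H_0$ each have exactly $m=v(2\tau+1)\le R$ poles and numerator degree at most $m$, and they have no pole in common. The $k$th coefficient of each of $G_0$, $H_0-1$ and $W-1$ is at most $\rho^k/(4R^3)$ in modulus. Since $\sum_{k\ge1}(\rho/\varrho)^k\le2R^3$, these three functions are bounded by $1/2$ on $|x|\le1/\varrho$. In particular, $\theta_0\in\Theta_\varrho$.

The controller has $X=x^\tau F_0D_0$ and $Y=WF_0D_0$. Thus $P_0=F_0^2C_0$ is stable, $VY=W$ and $VX=x^\tau$. The closed loop \eqref{eq:loop} becomes
\begin{equation}\label{eq:hardloop}
y_t=We_t+\frac{WG_0}{H_0}r_t,\qquad u_t=-e_{t-\tau}+\frac W{H_0}r_t .
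\end{equation}

Let $\lambda_1,\dots,\lambda_{2m}$ be the numbers $\rho e^{\pm\mathrm i\omega_a}$. They are at least $1/(4R)$ apart. The $k$th coefficient of $T_{\mathcal I}$ is $\sum_\alpha b_\alpha\lambda_\alpha^k$, where $b_\alpha=\pm\kappa w_a/(2\mathrm i\sin\omega_a)$ and $1\lesssim|b_\alpha|\le1$. Write $\mathbf e(\mu)=(\mu^k)_{k\ge0}$. If $|\mu_\alpha-\lambda_\alpha|\le(1-\rho)/2$ for all $\alpha$, then
\begin{equation}\label{eq:gram}
\Big\|\sum_\alpha t_\alpha\mathbf e(\mu_\alpha)\Big\|\ge\|t\|\qquad\text{for all }t\in\mathbb C^{2m}.
\end{equation}
Indeed, the Gram matrix has entries $1/(1-\bar\mu_\alpha\mu_{\alpha'})$. Its diagonal entries are at least $R^3/3$. The fewer than $2R$ other entries in a row are at most $1/|\mu_\alpha-\mu_{\alpha'}|\le8R$ in modulus, so its eigenvalues exceed $1$. As $\rho^{\tau+1}\ge1/2$, \eqref{eq:gram} gives, for non-empty $I$,
\begin{equation}\label{eq:lower}
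\|T_I^+\|\ge\frac\kappa4\max_{a\in I}|w_a|,\qquad\text{and in particular}\quad\|G_0\|\gtrsim1 .
\end{equation}

\subsection{Informativity}

\begin{lemma}\label{lem:rigid}
There is an absolute constant $c_2$ with the following property. If $F$ and $D$ are stable and $\eta:=\|H-x^\tau G-W\|\le v^{-c_2\tau}$, then $\|G-G_0\|+\|H-H_0\|\lesssim\eta$.
\end{lemma}

\begin{proof}
Let $\xi$ and $\hat\xi$ be the sequences of coefficients of $W$ and of $H-x^\tau G$, from degree $\tau+1$ onward. Then $\|\xi-\hat\xi\|\le\eta$, and by \eqref{eq:W}, $\xi=\sum_\alpha b_\alpha\lambda_\alpha^{\tau+1}\mathbf e(\lambda_\alpha)$.

\emph{Poles.} Write $FD=\prod_{k=1}^{2m}(1-\mu_kx)$, where $|\mu_k|<1$ and zero values are allowed. Let
\[
f(\lambda)=\prod_{k=1}^{2m}\frac{\lambda-\mu_k}{1-\bar\mu_k\lambda},
\]
and let $\mathsf S$ be the left shift on $\ell^2$. The operator $f(\mathsf S)$ is the adjoint of an all-pass filter, and hence a contraction. It multiplies $\mathbf e(\lambda)$ by $f(\lambda)$. It annihilates $\hat\xi$, because $\deg L,\deg C\le m$ imply $\prod_k(\mathsf S-\mu_k)\hat\xi=0$. So $\|f(\mathsf S)\xi\|\le\eta$, and \eqref{eq:gram} gives $|f(\lambda_\alpha)|\lesssim\eta$ for every $\alpha$.

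We have $|1-\bar\mu\lambda_\alpha|\le1-\rho^2+|\lambda_\alpha-\mu|$. A factor of $f(\lambda_\alpha)$ with $|\lambda_\alpha-\mu_k|\ge1/(8R)$ therefore has modulus at least $1-16/R^2$, and the product of all such factors has modulus at least $1/2$. For $c_2$ large, each of the $2m$ disjoint disks $|\mu-\lambda_\alpha|<1/(8R)$ must then contain some $\mu_k$. By counting, each contains exactly one, which we call $\mu_\alpha$. The same bound now yields
\[
|\mu_\alpha-\lambda_\alpha|\le4|f(\lambda_\alpha)|\lesssim\eta .
\]

\emph{Residues.} The $\mu_\alpha$ are distinct and non-zero. Let $\mathcal D$ be the set of indices belonging to $D$. Since $D$ is real, $\mathcal D$ consists of conjugate pairs, and so corresponds to a set $I\subset\mathcal I$. By partial fractions, there are numbers $\hat b_\alpha$ such that, for $k\ge1$, the $k$th coefficients of $H$ and $G$ are
\[
\sum_{\alpha\in\mathcal D}\hat b_\alpha\mu_\alpha^k\qquad\text{and}\qquad-\sum_{\alpha\notin\mathcal D}\hat b_\alpha\mu_\alpha^{\tau+k}.
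\]
Thus $\hat\xi=\sum_\alpha\hat b_\alpha\mu_\alpha^{\tau+1}\mathbf e(\mu_\alpha)$. For $c_2$ large, \eqref{eq:gram} applies to the $\mu_\alpha$, and $\|\mathbf e(\mu_\alpha)-\mathbf e(\lambda_\alpha)\|\lesssim\eta$. Comparing $\hat\xi$ with $\xi$ gives $|\hat b_\alpha\mu_\alpha^{\tau+1}-b_\alpha\lambda_\alpha^{\tau+1}|\lesssim\eta$, and hence $|\hat b_\alpha-b_\alpha|\lesssim\eta$. Consequently,
\begin{equation}\label{eq:close}
\|H-1-T_I\|+\|G+T_{\bar I}^+\|\lesssim\eta .
\end{equation}

\emph{Assignment.} The series $x^\tau G$ has no terms of degree at most $\tau$. Therefore \eqref{eq:W}, \eqref{eq:close} and the definition of $\eta$ imply $\|T_I^--T_{I_0}^-\|\lesssim\eta$. For $c_2$ large, \eqref{eq:sep} forces $I=I_0$, and \eqref{eq:close} is the claim.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:gap}, i)}
Let $\theta\in\Theta$ satisfy \eqref{eq:equiv}, that is, $H=W+x^\tau G$. Then $H$ has no poles in $|x|\le1$, and since $C$ is stable, so is $D$. Lemma~\ref{lem:rigid} with $\eta=0$ gives $G=G_0$ and $H=H_0$. Both have $m$ poles, so $\theta=\theta_0$.

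A null direction of $M$ satisfies $\dot H=x^\tau\dot G$. As $F_0$ and $D_0$ are coprime, $\dot G$ has no finite poles. It is bounded at infinity because $\deg F_0=m$, and it vanishes at $0$. So $\dot G=\dot H=0$. By coprimeness and $\deg F_0=\deg D_0=m$, the direction is zero. \hfill$\square$

\subsection{Accuracy of PEM}

\subsubsection*{Proof of Theorem~\ref{thm:gap}, ii)}
Let $\chi_t=[y_t\ u_t]^\top$. For $\theta\in\Theta_\varrho$, Cauchy's estimate gives $\varepsilon_t(\theta)=\sum_{k\ge0}\Psi_k^\top\chi_{t-k}$ with $\|\Psi_k\|\le5\varrho^k$. Thus
\[
J_N(\theta)=\sum_{k,l\ge0}\Psi_k^\top\hat\Sigma_{kl}\Psi_l,\qquad \hat\Sigma_{kl}=\frac1N\sum_{t=1}^N\chi_{t-k}\chi_{t-l}^\top .
\]
Let $\Sigma_{kl}$ be the corresponding covariances of the stationary version of \eqref{eq:hardloop} with $r=0$. Replacing $\hat\Sigma_{kl}$ by $\Sigma_{kl}$ turns $J_N$ into
\begin{equation}\label{eq:Jbar}
\bar J(\theta)=\Big\|\frac{W+x^\tau G}H\Big\|^2=1+\Big\|\frac{W+x^\tau G-H}H\Big\|^2\ge1+\frac{\eta^2}4,
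\end{equation}
with $\eta$ as in Lemma~\ref{lem:rigid}. Also, $\bar J(\theta_0)=1$.

The impulse responses of $G_0$, $H_0-1$ and $W-1$ have $\ell^1$ norms at most $1/4$. So all filters in \eqref{eq:hardloop} have $\ell^1$ norms at most $2$. It follows that
\[
\mathbb E\|\hat\Sigma_{kl}-\Sigma_{kl}\|=O\big(N^{-1/2}+(k+l+R^3)/N+2^{-v}\big),
\]
with an absolute constant. The first term bounds the standard deviation of a Gaussian sample covariance. The second bounds the bias from the zero initial conditions, whose effect decays like $\rho^t$ after the first $\max(k,l)+\tau$ samples. The third bounds all terms that contain $r$. Summing over $k$ and $l$ gives
\[
\mathbb E\sup_{\Theta_\varrho}|J_N-\bar J|\le\mathrm{poly}(v)\,(N^{-1/2}+2^{-v}).
\]
By Markov's inequality and \eqref{eq:Jbar}, with probability at least $0.99$, every $\theta\in\Theta_\varrho$ with $J_N(\theta)\le J_N(\theta_0)$ has $\eta^2\le\mathrm{poly}(v)(N^{-1/2}+2^{-v})$. Given any constant $c$, this implies $\eta\le v^{-c\tau}$ for $N\ge N_v$, provided that $c_1$ and $v$ are large enough. Lemma~\ref{lem:rigid} and \eqref{eq:lower} then give the claim. \hfill$\square$

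\subsection{Lower Bound for All Estimators}

\subsubsection*{Proof of Theorem~\ref{thm:gap}, iii)}
Suppose that an estimator with the stated accuracy runs in time $T=O(2^{cv})$, where $c<1$. We use it to solve a uniquely solvable binary system.

Fix $i_*$, and compute $W$ from \eqref{eq:W}. Draw $e$ and $r$, and give the estimator the controller $K$ and the data
\[
y_t=We_t,\qquad u_t=r_t-Ky_t .
\]
For $r=0$, these data have exactly the law \eqref{eq:hardloop}. For the random reference, $u$ is the same function of $(r,y)$ in the true and the simulated data. Given $r$, the sequence $W^{-1}y$ is white Gaussian in both cases, with means that differ by $(G_0/H_0)r$. Since $|G_0/H_0|\le1$ on the unit circle, the total variation distance over $T$ samples is at most $2^{-v}\sqrt T=o(1)$. The at most $T$ bits that the estimator reads can be generated, up to a further total variation error of $0.01$, in time $\mathrm{poly}(T,v)$. So, with probability at least $0.6$, the output satisfies $\|\hat G-G_0\|\le\|G_0\|/2$.

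Let $\gamma_*=\|T^+_{I_{i_*}}\|$. By \eqref{eq:boost} and \eqref{eq:lower}, every $I\subset\mathcal I$ disjoint from $I_{i_*}$ satisfies
\[
\|T_I^+\|\le2\kappa R^3\sum_{a\in I}|w_a|\le0.08\,\gamma_* .
\]
By \eqref{eq:family}, we therefore have $\|G_0\|\ge0.9\gamma_*$ if $z_{i_*}=0$, and $\|G_0\|\le0.1\gamma_*$ if $z_{i_*}=1$. On the event above, $\|\hat G\|\ge0.45\gamma_*$ in the first case and $\|\hat G\|\le0.15\gamma_*$ in the second. Both $\|\hat G\|^2$ and $\gamma_*^2$ are computed in polynomial time from Lyapunov equations, so we learn $z_{i_*}$.

Taking the majority of $O(\log v)$ independent runs for each $i_*$ recovers all of $z$ with probability at least $2/3$, in time $\mathrm{poly}(T,v)$. For sufficiently small $c$, this contradicts Proposition~\ref{prop:eth}. \hfill$\square$

\end{document}
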